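# Post-Detection Changepoint Tests Under Smooth Non-Gaussian Autoregressive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Jewell, Fearnhead and Witten (2022) test for a change in mean within distance $h$ of an estimated changepoint, conditionally on its detection. Their $p$-value is derived for independent Gaussian errors. We show that the same $p$-value, computed with the long-run variance, remains approximately valid for autoregressive errors of fixed order whose innovations have a smooth density with exponential or lighter tails. In a series of length $T$, at any location detected with probability at least $T^{-2}$, the conditional Type I error is within $Cr\log^4T/\sqrt h$ of its nominal value. Here $r=1$ for the fused lasso and $r=k$ for $k$-step binary segmentation, whatever the mean. For $\ell_0$ segmentation with penalty at least a large constant times $\log^2(2h)$, $r$ is $\log T$ plus the number of true changes in the window. Tuning parameters are fixed in advance, and no randomization is used. These bounds follow from a theorem on a class of non-polyhedral selection events. Over that class, the rate $r/\sqrt h$ is optimal up to logarithms.

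## 1 Introduction

An analyst who has segmented a time series usually wants to know which of the estimated changes are real. Conditional selective inference answers this question for the segmentation that was actually computed. Hyun et al. (2018, 2021) obtained exact tests by conditioning on a polyhedron. Jewell et al. (2022) gained power by conditioning only on the detection of the changepoint under test, together with the component of the data orthogonal to the test statistic. Duy et al. (2020) and Carrington and Fearnhead (2023) developed related tests.

All of these tests assume Gaussian errors with a known covariance, and Jewell et al. (2022, Section 8.3) leave the relaxation of their noise model open. Real series are often skewed and autocorrelated, and both features affect where spurious changes are detected.

In this paper, we consider the model
$$Y_t=\mu_t+\epsilon_t,\quad t=1,\dots,T,\qquad \sum_{j=0}^d a_j\epsilon_{t-j}=\sigma\xi_t. \tag{1}$$
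Here $\mu\in\mathbb R^T$, the process $\epsilon$ is stationary, and $\sum_ja_jz^j$ has no zero in $|z|\le1$. We normalize so that $\sum_ja_j=1$, which makes $\sigma^2$ the long-run variance. Independent errors correspond to $d=0$.

**Assumption 1.** The $\xi_t$ are independent, with mean $0$, variance $1$ and common density $q=e^{-V}$. The function $V$ has a bounded continuous second derivative, and $\liminf_{|x|\to\infty}\operatorname{sign}(x)V'(x)>0$.

Examples include the standardized logistic and skew-normal laws, finite Gaussian mixtures, and any bounded variable plus an independent Gaussian. Throughout, $C$, $C_0$ and $c$ denote positive constants that depend only on $q$ and $(a_j)$, unless stated otherwise.

The test statistic compares averages of $h$ observations, so it is nearly Gaussian. This does not establish validity, for three reasons.

1. Detection at a given location is typically a rare event, and it can hinge on single observations. The central limit theorem does not describe it.
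2. The selection event is not a polyhedron, and it involves the entire series, which may contain many more than $h$ changes.
3. Under non-Gaussian errors, the statistic does not become independent of the orthogonal component on which the test conditions.

We prove that the test is nevertheless approximately valid, conditionally on detection. The proof uses the fact that standard detectors compare candidate segmentations, each of which is scored through only a few partial sums inside the window.

Section 2 reviews the detectors, the test and earlier robustness results. Section 3 gives a general bound and shows that it is nearly sharp. Section 4 applies it to specific detectors, and Section 5 treats unknown variance. Limitations are discussed in Section 6. The longer proofs are in the appendices.

## 2 Background

### 2.1 Changepoint detection algorithms

Write $\Sigma_t(y)=y_1+\dots+y_t$, with $\Sigma_0=0$, and let $\mathcal M(y)$ be the set of estimated changepoints. The CUSUM statistic for splitting $(s,e]$ at $b$ is
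$$\sqrt{\frac{(b-s)(e-b)}{e-s}}\;\big|\bar y_{(b,e]}-\bar y_{(s,b]}\big|.$$
Binary segmentation repeatedly makes the split with the largest statistic among the current segments, taking the leftmost in case of ties. It stops after $k$ steps, or when no statistic exceeds a threshold $\lambda$.

The fused lasso and $\ell_0$ segmentation return the jumps of a minimizer of
$$\tfrac12\|y-u\|_2^2+\lambda\sum_t|u_{t+1}-u_t|\qquad\text{and}\qquad \tfrac12\|y-u\|_2^2+\lambda\sum_t1\{u_{t+1}\ne u_t\},$$
respectively. Ties are broken by a fixed ordering of the segmentations. The values of $k$ and $\lambda$ are non-random.

### 2.2 The selective $p$-value

Fix a location $\tau$ and a window $W=(\tau-h_1,\tau+h_2]\subseteq\{1,\dots,T\}$, and put $h=\min(h_1,h_2)\ge1$. Let $v$ be the unit vector proportional to $1/h_1$ on $(\tau-h_1,\tau]$, to $-1/h_2$ on $(\tau,\tau+h_2]$, and zero elsewhere. We test $H_0:v^\top\mu=0$ after observing that $Y$ lies in a selection event $A\subseteq\mathbb R^T$. The main example is $A=\{y:\tau\in\mathcal M(y)\}$.

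Define
$$\phi(y)=v^\top(y-\mu),\qquad \mathcal S(y)=\{s\in\mathbb R: y+(s-\phi(y))v\in A\}.$$
With $\gamma_{\tilde\sigma}$ denoting the $N(0,\tilde\sigma^2)$ law, put
$$p_{\tilde\sigma}(y)=\frac{\gamma_{\tilde\sigma}\big(\mathcal S(y)\cap\{s:|s|\ge|\phi(y)|\}\big)}{\gamma_{\tilde\sigma}(\mathcal S(y))}, \tag{2}$$
where $0/0=1$. Under $H_0$, this is the $p$-value of Jewell et al. (2022), computed with standard deviation $\tilde\sigma$. For general $\mu$, it is the $p$-value for the true value of $v^\top\mu$. Our bounds therefore also control the coverage of confidence sets obtained by inverting the test.

### 2.3 Existing results without Gaussian errors

Tibshirani et al. (2018) prove uniform asymptotic validity of polyhedral inference in regression of fixed dimension, and show that it can fail in growing dimension. Tian and Taylor (2017) allow growing dimension. They require independent errors, polyhedral selection, and a small influence of every observation on the truncation limits. Neither result covers (2) with $A=\{\tau\in\mathcal M\}$.

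Other proposals change the procedure. Tian and Taylor (2018) and Dharamshi et al. (2026) add noise before selection. Jia et al. (2024) and Jang and Walther (2024) use thresholds that hold simultaneously over locations. We keep both the detector and the conditional test as they are.

## 3 Validity for a class of non-polyhedral selection events

### 3.1 Comparison events

Consider a finite set of candidates $\theta$. Each has a set of *sites* $\mathcal T_\theta\subseteq\{0,\dots,T\}$, a *score* in $[-\infty,\infty]^m$, and a *verdict* in $\{0,1\}$. The score and the verdict are arbitrary Borel functions of $(\Sigma_t(y))_{t\in\mathcal T_\theta}$. The *winner* is the candidate with the lexicographically largest score, with ties broken by a fixed ordering.

**Definition 1.** The set of $y$ for which the winner's verdict is $1$ is a *comparison event*. It has *order* $r$ if every candidate has at most $r$ sites strictly between $\tau-h_1$ and $\tau+h_2$.

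There is no restriction on the number of candidates, or on the number of sites outside the window.

**Theorem 1.** *Suppose that (1) and Assumption 1 hold. Let $A$ be a comparison event of order $r\ge1$ with $\Pr(Y\in A)>0$, and put $L=\log\{|W|/\Pr(Y\in A)\}$. For every $\mu\in\mathbb R^T$ and every non-random $\tilde\sigma>0$,*
$$\sup_{0\le\alpha\le1}\big|\Pr(p_{\tilde\sigma}(Y)\le\alpha\mid Y\in A)-\alpha\big|\le C\left(\frac{rL^4}{\sqrt h}+L\left|\frac{\tilde\sigma}{\sigma}-1\right|\right).$$

The proof is in Appendix A. The selection probability enters only through its logarithm, so the bound is useful for rare detections.

### 3.2 Optimality of the rate

**Theorem 2.** *Let $q$ be any non-Gaussian density satisfying Assumption 1. Take $d=0$, $\mu=0$ and $h_1=h_2=h$, and fix $\alpha\in(0,1)$. There is $c=c(q,\alpha)>0$ such that, for all large $h$ and all $5\le r\le\sqrt h$, some comparison event $A$ of order $r$ satisfies*
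$$\Pr(Y\in A)\ge \frac{cr}{\sqrt h},\qquad \Pr(p_\sigma(Y)\le\alpha\mid Y\in A)\ge\alpha+\frac{cr}{\sqrt h}.$$

The proof is in Appendix B. These events have $L=O(\log h)$, so Theorem 1 is sharp in both $r$ and $h$, up to a factor $\log^4h$. In particular, the test can be asymptotically invalid once $r$ is of order $\sqrt h$.

### 3.3 Intuition for Theorem 1

Suppose that $d=0$. Reveal the sums over the two halves of the window, then over the quarters, and so on, as in the dyadic construction of Komlós, Major and Tusnády (1975).

For Gaussian errors, the way a block's sum divides between its halves is independent of $\phi$. For other errors, changing $\phi$ alters the law of each division by about $h^{-1/2}$. We can thus generate the divisions independently of $\phi$, and correct them by redrawing a fraction of about $h^{-1/2}$.

A partial sum depends on about $\log h$ divisions, so each candidate sees about $r\log h$ of them. A counting argument then shows that the corrections rarely change the verdict, even relative to the probability of $A$.

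## 4 Binary segmentation, $\ell_0$ segmentation and the fused lasso

Take $h_1=h_2=h$ and $A=\{y:\tau\in\mathcal M(y)\}$. Let $K_W$ be the number of changes of $\mu$ strictly between $\tau-h$ and $\tau+h$.

**Theorem 3.** *Suppose that (1) and Assumption 1 hold, and that $\Pr(\tau\in\mathcal M(Y))\ge T^{-2}$. For every non-random $\tilde\sigma>0$,*
$$\sup_{0\le\alpha\le1}\big|\Pr(p_{\tilde\sigma}(Y)\le\alpha\mid\tau\in\mathcal M(Y))-\alpha\big|\le C\left(\frac{r\log^4T}{\sqrt h}+\left|\frac{\tilde\sigma}{\sigma}-1\right|\log T\right)$$
*in each of the following cases.*

| | Detector | Tuning | $r$ |
|---|---|---|---|
| (a) | $k$-step binary segmentation | any $k$ | $k$ |
| (b) | Thresholded binary segmentation | $\lambda\ge C_0\sigma\log T$ | $(K_W+1)\log T$ |
| (c) | $\ell_0$ segmentation | $\lambda\ge C_0\sigma^2\log^2(2h)$ | $K_W+\log T$ |
| (d) | Fused lasso | any $\lambda>0$ | $1$ |

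*If the innovations are sub-Gaussian, then $\lambda\ge C_0\sigma\sqrt{\log T}$ suffices in (b), and $\lambda\ge C_0\sigma^2\log(2h)$ suffices in (c).*

Nothing is assumed about the sizes of the changes, or about $\mu$ outside the window. The condition on the detection probability is mild, since the chance of detecting any location that violates it is at most $1/T$.

For example, let $h=\lceil\log^{11}T\rceil$ and let $K_W$ be bounded. Then $p_\sigma$ is asymptotically valid after $\ell_0$ segmentation with a penalty equal to any fixed positive multiple of $\log T$.

### 4.1 Binary segmentation

Take as candidates the ordered lists $(b_1,\dots,b_k)$ of distinct splits, with sites $\{0,b_1,\dots,b_k,T\}$. Let $Q_i$ be the CUSUM statistic of $b_i$ in the segmentation formed by $b_1,\dots,b_{i-1}$. Use the score $(Q_1,-b_1,\dots,Q_k,-b_k)$.

The winner is the list produced by binary segmentation. Thus $A$ has order $k$, and $L\le3\log T$, which proves (a). Events that also specify the other locations, the orders or the signs have order $k$ too, so Theorem 1 applies to them.

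For the thresholded version, allow lists of any length and pad their scores with zeros. Assign the score $-\infty$ if some $Q_i\le\lambda$. These lists can have many sites in $W$, a difficulty that we address next.

### 4.2 $\ell_0$ segmentation

The candidates are the segmentations $0=b_0<\dots<b_{K+1}=T$, with scores
$$\frac12\sum_{i=0}^K\frac{(\Sigma_{b_{i+1}}-\Sigma_{b_i})^2}{b_{i+1}-b_i}-\lambda K.$$
The following result allows us to discard candidates with many sites in $W$.

**Proposition 1.** *In cases (b) and (c) of Theorem 3, there is an event $\mathcal E$ of probability at least $1-T^{-3}$ on which, for every $t\in\mathbb R$, the set $\mathcal M(Y+tv)$ has at most $Cr$ points strictly between $\tau-h$ and $\tau+h$.*

The proof is in Appendix C.1. Let $A'$ be the comparison event obtained by keeping only the candidates that satisfy this bound. On $\mathcal E$, the sets $A$ and $A'$ agree along the whole line $Y+\mathbb Rv$. They therefore give the same selection indicator and the same $p$-value.

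Since $\Pr(Y\in A')\ge T^{-2}/2$, Theorem 1 applies to $A'$ with $L\le4\log T$. Returning to $A$ changes the conditional probability by $O(1/T)$. This proves (b) and (c).

### 4.3 The fused lasso

The fused lasso can place many changepoints in $W$. However, whether it places one at $\tau$ can be decided by comparing much simpler candidates.

**Proposition 2.** *For the fused lasso with any $\lambda>0$, the set $\{y:\tau\in\mathcal M(y)\}$ is a comparison event of order $9$.*

The proof is in Appendix C.2. Together with Theorem 1, this gives (d).

## 5 Estimation of the long-run variance

Let $g=\lfloor T^{1/3}\rfloor$ and $m=\lfloor T/(2g)\rfloor$. Let $w_1,\dots,w_m$ be the unit two-sample contrasts on consecutive disjoint windows of half-width $g$. We use the block-difference estimator
$$\hat\sigma^2=\frac1m\sum_{j=1}^m(w_j^\top Y)^2,$$
of the type studied by Wu and Zhao (2007). Changes in mean bias it upwards, which makes the test conservative. Tibshirani et al. (2018) use an overestimate in a similar way.

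**Corollary 1.** *Under the conditions of Theorem 3, for every $\alpha\in[0,1]$,*
$$\Pr(p_{\hat\sigma}(Y)\le\alpha\mid\tau\in\mathcal M(Y))\le\alpha+C\left(\frac{r\log^4T}{\sqrt h}+\frac{\log^2T}{T^{1/3}}\right).$$

The proof is in Appendix D. Computing $p_{\hat\sigma}$ requires no knowledge of $q$, $d$, $(a_j)$ or $\sigma$.

## 6 Discussion

**The noise model.** Assumption 1 excludes discrete errors, non-smooth densities and polynomial tails. The proof uses the Markov property of (1), so it does not cover general stationary processes.

**Tuning.** We have not treated data-dependent penalties. Theorem 3 also does not cover $\ell_0$ penalties or thresholds below the stated bounds.

**Multiple testing.** Our error bounds are additive. They do not justify a Bonferroni correction at levels smaller than the error term.

**Sharpness.** Theorem 2 concerns the class of comparison events, and a particular detector may behave better. We have not optimized the constants or the power of the logarithm, and the bounds are not numerically informative for short windows.

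## Appendix A: Proof of Theorem 1

Rescale so that $\sigma=1$, and put $\delta=|\tilde\sigma-1|$. We may assume that $rL^4/\sqrt h+L\delta$ is below a small constant, since otherwise the bound is trivial. In particular $1\le L\le h$. For random variables, $\|\cdot\|_k$ denotes the $L^k$ norm, with $k\ge1$.

### A.1 Stability of comparisons

Let $x^0,x^1$ be independent and uniform on $[0,1]^N$. Independently, let $J$ contain each coordinate with probability $\eta$, independently across coordinates. For $K\subseteq J$, let $x^K$ equal $x^1$ on $K$ and $x^0$ elsewhere. We call these vectors *mixes*.

**Lemma 1.** *Let $\chi(x)$ be the winner's verdict in a comparison in which each candidate's score and verdict depend on a fixed set of at most $w\ge1$ coordinates of $x$. If $L\ge1$ and $60\eta wL\le1$, then*
$$\Pr(\chi\text{ is not constant over the mixes})\le240\,\eta wL\Pr(\chi(x^0)=1)+15e^{-3L}.$$

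*Proof.* Let $f_i(x)$ be the probability that redrawing coordinate $i$ of $x$ changes $\chi$. Put $F=\sum_if_i(x^0)$.

*Step 1: reduction to single coordinates.* If $\chi$ is not constant, take a minimal $K\subseteq J$ with $\chi(x^K)\ne\chi(x^0)$. Then $\chi(x^{K\setminus\{i\}})\ne\chi(x^K)$ for every $i\in K$. For fixed $K$, the vector $x^K$ is uniform, and $(x_i^0)_{i\in K}$ are independent redraws of its coordinates. The probability in the lemma is therefore at most
$$\sum_{K\ne\emptyset}\eta^{|K|}\,\mathbb E\prod_{i\in K}f_i(x^0)\le\mathbb E e^{\eta F}-1. \tag{3}$$

*Step 2: an exponential moment.* We show that
$$\mathbb Ee^{F/(10w)}\le3, \tag{4}$$
by adapting Razborov's (1995) encoding proof of the switching lemma of Håstad (1986).

Fix $x^0$ and $x^1$, and let $b\in\{0,1\}^N$ specify which copy is used at each coordinate. A *term* is a candidate together with an assignment of bits to its coordinates. Order the terms by decreasing score, respecting the tie-breaking rule. The verdict at $b$ is that of the first term $\mathsf T(b)$ with which $b$ agrees.

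Let $U(b)$ be the set of coordinates whose flip makes $\mathsf T$ earlier. A flip that lies neither in $U(b)$ nor among the coordinates of $\mathsf T(b)$ leaves $\mathsf T$ unchanged.

Given $K\subseteq U(b)$, start with $R_1=K$. While $R_j\neq\emptyset$, let $\mathsf T_j$ be the first term that can be satisfied by altering $b$ within $R_j$. Let $K_j$ be the set of its coordinates in $R_j$, and put $R_{j+1}=R_j\setminus K_j$. The term $\mathsf T_j$ precedes $\mathsf T(b)$, so $K_j\ne\emptyset$.

Let $b'$ agree with $\mathsf T_j$ on each $K_j$, and with $b$ outside $K$. If we restore the bits of $b$ on $K_1,\dots,K_{j-1}$ in $b'$, then the first satisfied term is $\mathsf T_j$. Hence $(b,K)$ can be recovered from $b'$ by repeatedly naming a nonempty subset of the current first term's coordinates, together with the original bits there. With $z=1/(5w)$, this gives
$$2^{-N}\sum_b(1+z)^{|U(b)|}=2^{-N}\sum_b\sum_{K\subseteq U(b)}z^{|K|}\le\sum_{j\ge0}\{(1+2z)^w-1\}^j\le2.$$

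At most $|U(b)|+w$ single flips change $\chi$, and $2(1+z)^w\le3$. Now average over $x^0$ and $x^1$. The two copies of each coordinate are exchangeable, so every $b$ contributes equally, and we may take $b=0$. Given $x^0$, the single flips change $\chi$ independently, with probabilities $f_i(x^0)$. Thus $\mathbb E\prod_i(1+zf_i(x^0))\le3$. Since $1+u\ge e^{u/2}$ on $[0,1]$, (4) follows.

*Step 3: a relative bound.* Put $s=60wL$. By (4), $\mathbb E[e^{\eta F};F>s]\le3e^{-3L}$. A redraw changes $\chi$ from $0$ to $1$ as often as from $1$ to $0$, so $\mathbb EF=2\mathbb E[\chi(x^0)F]$. Therefore
$$\mathbb Ee^{\eta F}-1\le2\eta\,\mathbb EF+3e^{-3L}\le4\eta s\Pr(\chi(x^0)=1)+15e^{-3L}.$$
Combining this with (3) proves the lemma. $\square$

### A.2 A dyadic decomposition of the errors

Regard $\epsilon$ as a vector indexed by $1-d,\dots,T+d$, and write $(\Gamma\epsilon)_t=\sum_ja_j\epsilon_{t-j}$. Given its $d$ initial values, $\epsilon$ has density proportional to $\prod_{t=1}^{T+d}q((\Gamma\epsilon)_t)$.

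We record some consequences of Assumption 1. The $\xi_t$ are sub-exponential. The moving-average coefficients of $\epsilon$ are summable, so $\|\epsilon_t\|_k\le Ck$. Since $V''$ is bounded,
$$V(x-a)\le V(x)-aV'(x)+Ca^2,\qquad V(x)-2V(x+a)\le-V(x+2a)+Ca^2.$$
Exponentiating and integrating gives
$$\mathbb Ee^{aV'(\xi_t)}\le e^{Ca^2},\qquad \mathbb E\{q(\xi_t+a)/q(\xi_t)\}^2\le e^{Ca^2}. \tag{5}$$
The second bound and the Cauchy–Schwarz inequality imply that, for any $G\ge0$,
$$\mathbb EG(\epsilon-tv)\le e^{Ct^2}\|G(\epsilon)\|_2. \tag{6}$$

The entries of $v$ are at most $h^{-1/2}$ in absolute value. Because $\sum_ja_j=1$, each of $\Gamma v-v$ and $\Gamma^\top v-v$ has at most $3d$ nonzero entries, all of size $O(h^{-1/2})$. Hence $\phi=v^\top\epsilon$ satisfies
$$\|\phi-v^\top\xi\|_k\le Ck/\sqrt h. \tag{7}$$
By (7) and Bernstein's inequality, we can fix $R=C\sqrt L$ such that
$$\Pr(|\phi|>R)\le e^{-4L}. \tag{8}$$
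We take $R$ large enough that the same tail bound holds under $\gamma_1$ and $\gamma_{\tilde\sigma}$.

Starting from the two roots $(\tau-h_1,\tau]$ and $(\tau,\tau+h_2]$, split each interval into two nearly equal children until only singletons remain. The intervals that are split are the *nodes*. There are at most $|W|\le e^L$ of them.

For an interval $I$, let $\mathcal Z_I$ be the space of vectors that sum to zero and are supported on $I$ with its last $d$ points removed. Then $\Gamma\mathcal Z_I$ is a subspace of $\mathbb R^I$ of codimension at most $d+1$, and its elements sum to zero.

If $I$ has children $I'$ and $I''$, put $\mathcal Z_I^-=\mathcal Z_{I'}\oplus\mathcal Z_{I''}\subseteq\mathcal Z_I$. Let $\zeta_I$ be the projection of $\epsilon$ on the orthogonal complement of $\mathcal Z_I^-$ in $\mathcal Z_I$. Since $v$ is orthogonal to every $\mathcal Z_I$, we obtain an orthogonal decomposition
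$$\epsilon=\kappa+\phi v+\sum_I\zeta_I, \tag{9}$$
which defines $\kappa$.

Write $\epsilon/\mathcal Z$ for the projection of $\epsilon$ on $\mathcal Z^\perp$. Given $\epsilon/\mathcal Z_I$, the remaining component has density proportional to $\prod_{t\in I}q((\Gamma\epsilon)_t)$. Nodes disjoint from $I$ do not enter this product.

Order the nodes so that parents precede children. It follows that the law of $\zeta_I$, given $\kappa$, $\phi=s$ and all earlier nodes, depends only on $\kappa$, $s$ and the ancestors of $I$. Denote its density by $g_I(\cdot\mid s)$, suppressing the other arguments. Let $f(s\mid\kappa)$ be the conditional density of $\phi$.

These densities are positive. They can be differentiated under the integral sign, because $q$ and $q'$ decay exponentially. Define
$$D_I(\epsilon)=\partial_s\log g_I(\zeta_I\mid s)\big|_{s=\phi},\qquad D_0(\epsilon)=\partial_s\log f(s\mid\kappa)\big|_{s=\phi}+\phi.$$

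**Lemma 2.** *Each of $D_0$ and the $D_I$ has $L^k$ norm at most $Ck^{3/2}/\sqrt h$. Moreover, $\mathbb Ee^{aD_I}\le e^{Ca^2}$ for all real $a$.*

*Proof.* Put $\psi(x)=V'(x)-x$. We first show that, for $\mathcal Z\in\{\mathcal Z_I,\mathcal Z_I^-\}$,
$$\Big\|\mathbb E\Big[\sum_{t\in I}\psi(\xi_t)\,\Big|\,\epsilon/\mathcal Z\Big]\Big\|_k\le Ck^{3/2}, \tag{10}$$
whatever the length of $I$. We represent a conditional score through a vector field, in the spirit of Artstein et al. (2004).

Let $\omega(x)=q(x)^{-1}\int_x^\infty yq(y)\,dy$ be the kernel of Stein (1986). It satisfies $\mathbb E\omega(\xi_t)=1$ and $\omega'=V'\omega-x$. The tail condition gives $0<\omega(x)\le C(1+|x|)$. By (5), therefore, $\|\omega'(\xi_t)\|_k\le Ck^{3/2}$.

For a vector field $X$ on $\mathbb R^I$, put
$$\mathcal D(X)=\sum_{t\in I}\{V'(\xi_t)X_t-\partial_tX_t\}.$$
The field $u_t=1-\omega(\xi_t)$ has $\mathcal D(u)=\sum_{t\in I}\psi(\xi_t)$.

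Let $P$ project $\mathbb R^I$ orthogonally on $(\Gamma\mathcal Z)^\perp$, so that $P$ has rank at most $2d+2$. The variable $\epsilon/\mathcal Z$ is a function of $P\xi_I$, the other innovations and the initial values. The field $u-Pu$ is tangent to the level sets of $P\xi_I$. Integration by parts thus gives $\mathbb E[\mathcal D(u-Pu)\mid\epsilon/\mathcal Z]=0$.

If $(e_j)$ is an orthonormal basis of the range of $P$, then
$$\mathcal D(Pu)=\sum_j\{e_j^\top V'(\xi_I)\}(e_j^\top u)+\sum_{t\in I}P_{tt}\,\omega'(\xi_t).$$
In the first sum, the two factors have $L^{2k}$ norms at most $C\sqrt k$ and $Ck$, by (5) and Bernstein's inequality. In the second, $P_{tt}\ge0$ and $\sum_tP_{tt}\le2d+2$. This proves (10).

Now put $H_I=\sum_{t\in I}(\Gamma v)_tV'(\xi_t)$. Differentiating the ratio that defines $g_I$ gives
$$D_I=\mathbb E[H_I\mid\epsilon/\mathcal Z_I]-\mathbb E[H_I\mid\epsilon/\mathcal Z_I^-].$$
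The exponential bound follows from (5), Jensen's inequality and the Cauchy–Schwarz inequality.

The vector $v$ takes a constant value $v_I$ on $I$. Up to a term of $L^k$ norm $C\sqrt{k/h}$, we therefore have
$$H_I=v_I\sum_{t\in I}\xi_t+v_I\sum_{t\in I}\psi(\xi_t).$$
The first sum is a function of $\epsilon/\mathcal Z_I$, so it cancels in $D_I$. The second is controlled by (10).

Similarly, $D_0=\phi-\mathbb E[\sum_t(\Gamma v)_tV'(\xi_t)\mid\kappa,\phi]$. Expand the sum in the same way. Then use (7), and apply (10) and the tower property at each root. $\square$

### A.3 Coupling the data to a mix

We generate the $\zeta_I$ from the densities $g_I(\cdot\mid0)$, using one independent uniform variable $x_I$ per node. This defines measurable functions $\zeta_I(\kappa,x)$, which depend on $x$ only at $I$ and its ancestors. Let $y(\kappa,s,x)$ be the vector with entries
$$y_t(\kappa,s,x)=\mu_t+\Big(\kappa+sv+\sum_I\zeta_I(\kappa,x)\Big)_t,\qquad 1\le t\le T. \tag{11}$$
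As $s$ varies, (11) traces exactly the line used in (2).

**Lemma 3.** *There is a choice $\eta=CL^2/\sqrt h$ for which the following statements hold.*

*(i) Outside a set of $\kappa$ of probability at most $Ce^{-3L}$, the ratio of $f(s\mid\kappa)$ to the density of $\gamma_{\tilde\sigma}$ is $1+O(\eta+L\delta)$, uniformly on $|s|\le R$.*

*(ii) Let $(\kappa,\phi)$ have its true law, and be independent of $(x^0,x^1,J)$. There is a randomized rule that chooses a mix $\hat x$ from these variables such that the law of $\hat Y=y(\kappa,\phi,\hat x)$ is within $Ce^{-3L}$ of the law of $Y$ in total variation.*

*Proof.* For every node $I$, and also for $I=0$, put
$$\Delta_I=\int_{-2R}^{2R}|D_I(\epsilon-tv)|\,dt.$$
For nodes, Jensen's inequality, (6) and Lemma 2 give $\mathbb Ee^{2\Delta_I}\le e^{CR^2}$.

Take $k=C_1L$, with $C_1$ a large constant. Minkowski's inequality, (6) and Lemma 2 give
$$\|\Delta_I\|_k\le4Re^{CR^2/k}\|D_I\|_{2k}\le C_2L^2/\sqrt h,$$
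where $C_2\ge1$ depends on $C_1$. Set $\eta=4eC_2L^2/\sqrt h$, so that $e^{-L}\le\eta\le1$ and $\Pr(\Delta_I>\eta/4)\le e^{-k}$. For $C_1$ large enough, the Cauchy–Schwarz inequality yields
$$\Pr(\Delta_0>\eta/4)+\sum_{\text{nodes }I}\mathbb E[e^{\Delta_I};\Delta_I>\eta/4]\le e^{-3L}. \tag{12}$$

(i) By (8), (12) and Markov's inequality, all $\kappa$ outside a set of probability $Ce^{-3L}$ satisfy
$$\int_{-R}^R|\partial_s\log f(s\mid\kappa)+s|\,ds\le\eta/4,\qquad\Pr(|\phi|>R\mid\kappa)\le\eta.$$
For such $\kappa$, the ratio of $f(\cdot\mid\kappa)$ to the standard normal density is $1+O(\eta)$ on $[-R,R]$. Passing to $\gamma_{\tilde\sigma}$ costs a factor $1+O(\delta R^2)$.

(ii) Process the nodes in order. Given $\kappa$, $\phi$ and the earlier coordinates, regard $\zeta_I$ as a function of $x_I=u$, and put
$$\Lambda_I(u)=\frac{g_I(\zeta_I\mid\phi)}{g_I(\zeta_I\mid0)}.$$
This is a probability density on $[0,1]$. Drawing each $x_I$ from $\Lambda_I$ would give $y(\kappa,\phi,x)$ exactly the law of $Y$. Call this the exact process.

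Let $\pi_I(u)$ be $\frac12+(\Lambda_I(u)-1)/\eta$, clipped to $[0,1]$. If $I\in J$, set $\hat x_I=x_I^1$ with probability $\pi_I(x_I^1)$. In all other cases, set $\hat x_I=x_I^0$.

Given $\kappa$, $\phi$ and the earlier coordinates of $\hat x$, the density of $\hat x_I$ is $1+\eta(\pi_I-\int\pi_I)$. Without clipping, this would equal $\Lambda_I$. Its total variation distance from $\Lambda_I$ is therefore at most
$$\int(|\Lambda_I-1|-\eta/2)_+\le\int_{|\Lambda_I-1|>\eta/2}(1+\Lambda_I^{-1})\,\Lambda_I.$$

Under the exact process, $|\log\Lambda_I(x_I)|\le\Delta_I$ whenever $|\phi|\le R$. Couple the two processes maximally at each step. They differ with probability at most
$$\Pr(|\phi|>R)+2\sum_I\mathbb E[e^{\Delta_I};\Delta_I>\eta/4],$$
which is at most $Ce^{-3L}$ by (8) and (12). $\square$

### A.4 Completing the proof

Let $\Pr^\circ$ denote the construction in Lemma 3(ii), with one change: $\phi$ is drawn from $\gamma_{\tilde\sigma}$, independently of $\mathcal G=(\kappa,x^0,x^1,J)$. The rule for choosing $\hat x$ is unchanged. By Lemma 3 and (8), every Borel set $B$ satisfies
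$$\big|\Pr(Y\in B)-\Pr{}^\circ(\hat Y\in B)\big|\le C(\eta+L\delta)\Pr{}^\circ(\hat Y\in B)+Ce^{-3L}. \tag{13}$$

Let $\mathcal S^-$ be the set of $s$ such that $y(\kappa,s,x)\in A$ for every mix $x$. Let $\mathcal S^+$ be the set of $s$ for which this holds for some mix. Both sets are determined by $\mathcal G$, and
$$\mathcal S^-\subseteq\mathcal S(\hat Y)\subseteq\mathcal S^+.$$
Put
$$m=\gamma_{\tilde\sigma}(\mathcal S^-),\qquad m'=\gamma_{\tilde\sigma}(\mathcal S^+\setminus\mathcal S^-),\qquad H(s)=\gamma_{\tilde\sigma}\{t\in\mathcal S^-:|t|\ge|s|\}.$$

Suppose that $m>0$. Given $\mathcal G$ and $\phi\in\mathcal S^-$, the variable $H(\phi)$ is uniform on $[0,m]$. Furthermore,
$$H(\phi)\le\alpha m-m'\ \Longrightarrow\ p_{\tilde\sigma}(\hat Y)\le\alpha\ \Longrightarrow\ H(\phi)\le\alpha m+m'.$$
The event $\phi\in\mathcal S^+\setminus\mathcal S^-$ has conditional probability $m'$, and it is the only contribution when $m=0$. Consequently,
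$$\big|\Pr{}^\circ(\hat Y\in A,\ p_{\tilde\sigma}(\hat Y)\le\alpha)-\alpha\Pr{}^\circ(\hat Y\in A)\big|\le2\beta, \tag{14}$$
where $\beta=\Pr^\circ(\phi\in\mathcal S^+\setminus\mathcal S^-)$.

It remains to bound $\beta$. A vector in $\mathcal Z_I$ contributes to $\Sigma_t$ only if $I$ contains both $t$ and $t+1$. The nodes with this property form a chain from a root, of length at most $\lceil\log_2|W|\rceil$. There are none unless $\tau-h_1<t<\tau+h_2$.

Thus, given $(\kappa,\phi)$, each candidate depends on at most $w=r\lceil\log_2|W|\rceil\le CrL$ coordinates of $x$. Our initial reduction ensures that $240\eta wL\le1/2$. Applying Lemma 1 conditionally and averaging, we obtain
$$\beta\le240\eta wL\,\Pr{}^\circ\big(y(\kappa,\phi,x^0)\in A\big)+15e^{-3L}.$$
The probability on the right is at most $\Pr^\circ(\hat Y\in A)+\beta$. Hence
$$\beta\le\frac{CrL^4}{\sqrt h}\Pr{}^\circ(\hat Y\in A)+Ce^{-3L}. \tag{15}$$

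Finally, $e^{-3L}\le\Pr(Y\in A)/h$, so (13) gives $\Pr^\circ(\hat Y\in A)\le C\Pr(Y\in A)$. Apply (13) to $A$ and to $A\cap\{p_{\tilde\sigma}\le\alpha\}$, and combine with (14) and (15). Dividing by $\Pr(Y\in A)$ proves the theorem. $\square$

## Appendix B: Proof of Theorem 2

Take $\sigma=1$. Choose $n=2\lfloor h/3\rfloor$ disjoint triples of consecutive observations in $W$, half on each side of $\tau$.

Kagan, Linnik and Rao (1965) proved the following. If the mean of at least three i.i.d. centered variables has zero conditional expectation given the residuals from that mean, then the variables are Gaussian. Our residuals have an atomless law. There is therefore an event $E$ of probability $1/2$, determined by the residuals of a triple, whose indicator has positive covariance with the sum of the triple.

Assign the bit $1_E$ to each triple on the left, and $1-1_E$ to each triple on the right. These bits do not change along the line $Y+\mathbb Rv$. Write their average as $B=\frac12(1+Z/\sqrt n)$. By the central limit theorem, $(\phi,Z)$ converges to a pair $(Z_1,Z_2)$ of jointly Gaussian standard normal variables with correlation in $(0,1)$.

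We now use a random formula of the kind introduced by Talagrand (1996). Put $w=\lfloor(r-1)/4\rfloor\ge r/8$. Draw $2^w$ lists, each consisting of $w$ triples sampled uniformly with replacement. Let $A$ be the event that $v^\top y>0$ and that some list has all of its bits equal to $1$.

Take the lists as candidates, scored by the product of their bits. This shows that $A$ has order $4w+1\le r$. On $A$ we have $\mathcal S=(0,\infty)$, so $p_1=2\Phi(-\phi)$.

Put $z=\Phi^{-1}(1-\alpha/2)$ and $H(s)=1\{s\ge z\}-\alpha1\{s>0\}$. Averaged over the lists, the quantity
$$\Pr(Y\in A,\ p_1\le\alpha)-\alpha\Pr(Y\in A) \tag{16}$$
equals $\mathbb E[G(Z)H(\phi)]$, where $G(Z)=1-(1-B^w)^{2^w}$.

The variable $\phi$ is a normalized sum of $h$ i.i.d. symmetric variables that have a density and a finite third moment. Its distribution function is therefore within $o(h^{-1/2})$ of $\Phi$ (Feller, 1971, Section XVI.4). Thus $\mathbb EH(\phi)=o(h^{-1/2})$.

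The function $\tilde G=(\sqrt n/w)\{G-G(0)\}$ has derivative
$$\tilde G'=(2B)^{w-1}(1-B^w)^{2^w-1}.$$
This lies in $[0,1]$. The claim is clear for $B\le1/2$, and for $B>1/2$ it follows from $Mx(1-x)^{M-1}\le1$ with $M=2^w$. Since $w\le\sqrt n$, the derivative is also bounded below by an absolute positive constant on $|Z|\le1$, for large $n$.

Consider any sequence of pairs $(h,r)$ with $h\to\infty$. Along a subsequence, $\tilde G$ converges locally uniformly to a nondecreasing, nonconstant function $G_\infty$. The bound $|\tilde G(Z)|\le|Z|$ gives uniform integrability, so
$$\mathbb E[\tilde G(Z)H(\phi)]\to\mathbb E[G_\infty(Z_2)H(Z_1)].$$
This limit is positive. Indeed, $\mathbb E[G_\infty(Z_2)\mid Z_1]$ is strictly increasing in $Z_1$. The function $H$ has Gaussian mean zero, is nonpositive below $z$, and is positive above $z$.

It follows that $\mathbb E[G(Z)H(\phi)]\ge cr/\sqrt h$ for all large $h$, uniformly in $r$. Some choice of lists therefore makes (16) at least $cr/\sqrt h$. Both assertions follow. $\square$

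## Appendix C: Details related to Section 4

### C.1 Proof of Proposition 1

Take $\sigma=1$. For every $t$, the mean $\mu'=\mu+tv$ has at most $K_W+2$ constant pieces in $W$.

*Case (c).* Put $j=\lceil3\log T\rceil$. Suppose that an optimal segmentation of $Y+tv$ has more than $2(K_W+2+j)$ changepoints inside $W$. A piece containing $i$ of them, counting its endpoints, contains at least $(i-2)/2$ disjoint pairs of adjacent estimated segments. In total there are at least $j$ such pairs.

Merging a pair $I,I'$ saves $\lambda$, and raises the squared-error term by at most $\frac12(|I|\bar\epsilon_I^2+|I'|\bar\epsilon_{I'}^2)$. By optimality, $W$ therefore contains $j$ disjoint intervals with $\sqrt{|I|}\,|\bar\epsilon_I|\ge\sqrt\lambda$. Let $\mathcal E$ be the event that no such family exists. This event does not involve $t$.

For fixed intervals and signs, the vector $u=\sum_I\pm1_I/\sqrt{|I|}$ has squared length $j$ and entries bounded by $1$. The moving-average coefficients are summable and the innovations are sub-exponential, so $\mathbb Ee^{cu^\top\epsilon}\le e^{Cj}$. A union bound gives
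$$\Pr(\mathcal E^c)\le\big(8h^2e^{C-c\sqrt\lambda}\big)^j\le e^{-j}\le T^{-3}.$$
For sub-Gaussian innovations, the first bound becomes $(8h^2e^{-c\lambda})^j$.

*Case (b).* Let $\mathcal E$ be the event that every CUSUM statistic of $\epsilon$ is at most $\lambda/10$. Under either condition on $\lambda$, a union bound over at most $T^3$ unit contrasts gives $\Pr(\mathcal E^c)\le T^{-3}$.

Suppose that $\mathcal E$ holds and that $(s,e]$ is split at $b$. Let $Q(\cdot)$ be the CUSUM statistic of $\mu'$ on $(s,e]$. Then $Q(b)\ge0.9\lambda$ and $\max Q\le Q(b)+0.2\lambda$. Hence $Q(b)^2\ge\frac23\max Q^2$.

Let $(a,a']$ be a maximal constant stretch of $\mu'$, with $a<b<a'$. If $s\ge a$, then $e>a'$, because $Q(b)>0$. For $s<x\le a'$, the value $Q(x)^2$ is proportional to $(x-s)/(e-x)$. Therefore
$$\frac23\le\frac{Q(b)^2}{Q(a')^2}\le\frac{b-s}{a'-s},$$
so that $a'-b\le(a'-s)/3$.

The segments that straddle $a'$ are nested, so there are at most $\log T$ splits of this kind. The same bound holds for splits with $e\le a'$. Only the first split in the stretch can have both $s<a$ and $e>a'$. Summing over the stretches that meet $W$, and counting their endpoints, gives the result. $\square$

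### C.2 Proof of Proposition 2

We use the taut-string form of the optimality conditions (see Davies and Kovac, 2001). Put $l_t=\Sigma_t-\lambda$ and $u_t=\Sigma_t+\lambda$ for $0<t<T$, and $l_t=u_t=\Sigma_t$ for $t\in\{0,T\}$. The partial sums of the fit form the unique path between $l$ and $u$ whose slope decreases only at contacts with $l$, and increases only at contacts with $u$.

Pin the path at $(\tau,l_\tau)$, and solve the corresponding problems on the two sides. By the characterization above, the fit jumps down at $\tau$ exactly when the slope of the pinned path decreases there. Upward jumps are characterized in the same way, by pinning at $(\tau,u_\tau)$. Thus four slopes determine whether $\tau\in\mathcal M(y)$.

Consider the initial slope $\beta$ to the right of $(\tau,l_\tau)$. For $t>\tau$, put
$$m_t^-=\frac{l_t-l_\tau}{t-\tau},\qquad m_t^+=\frac{u_t-l_\tau}{t-\tau}.$$
If this part of the path has no kink, then $\beta=m_T^+$ lies in every interval $[m_t^-,m_t^+]$.

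Suppose instead that its first kink, at $e$, is concave. Then $\beta=m_e^-$. The path stays concave until it reaches a convex kink or the endpoint $T$. At that point it touches $u$, strictly below the line of slope $\beta$. Hence there is a first $b>e$ with $m_b^+<\beta$, and $m_t^-\le\beta\le m_t^+$ for all $\tau<t<b$.

So $b$ is the first time at which these intervals cease to have a common point, and $\beta=\max_{\tau<t<b}m_t^-$. The case of a convex first kink is symmetric.

Now introduce the following candidates, for $\tau<e<b\le T$:

- $(e,b,-)$ proposes $m_e^-$. Its score is $(-b,\ m_e^--m_b^+)$ if the second entry is positive, and $-\infty$ otherwise.
- $(e,b,+)$ proposes $m_e^+$. Its score is $(-b,\ m_b^--m_e^+)$ if the second entry is positive, and $-\infty$ otherwise.
- One default candidate proposes $m_T^+$, with score $(-T-1,0)$.

Every candidate with maximal score proposes $\beta$. Each candidate uses $\tau$ and at most two other sites.

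Treat the other three slopes in the same way. Take quadruples of candidates, concatenate their scores, and compute the verdict from the four proposed slopes. Each quadruple uses at most nine sites. $\square$

## Appendix D: Proof of Corollary 1

Take $\sigma=1$. As in (7), the difference $w_j^\top\epsilon-w_j^\top\xi$ is a sum of at most $3d$ terms of the form $O(g^{-1/2})\epsilon_t$. Each $\epsilon_t$ has covariance $O(g^{-1/2})$ with $w_j^\top\xi$. Thus $\operatorname{Var}(w_j^\top Y)=1+O(1/g)$, and $\mathbb E\hat\sigma^2\ge1-C/g$ for every $\mu$.

By Assumption 1, the distribution function $F_q$ of $q$ satisfies $\min(F_q,1-F_q)\le Cq$. Hence $q$ is a Lipschitz image of the two-sided exponential law, and satisfies a Poincaré inequality. Under a product of such laws, every $1$-Lipschitz function $G$ satisfies
$$\operatorname{Var}G\le C,\qquad \Pr(|G-\mathbb EG|>t)\le Ce^{-ct},$$
with constants free of the dimension (Bobkov and Ledoux, 1997).

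The $w_j$ are orthonormal, so $\sqrt m\,\hat\sigma$ is a $C$-Lipschitz function of the innovations. It follows that $\Pr(\hat\sigma<1-\delta)\le T^{-3}$ for $\delta=CT^{-1/3}\log T$. We may assume that $\delta<1/2$.

For a fixed set $\mathcal S$, the law of $|Z|$ given $Z\in\mathcal S$, with $Z\sim\gamma_{\tilde\sigma}$, has a monotone likelihood ratio in $\tilde\sigma$. So $p_{\tilde\sigma}(y)$ is nondecreasing in $\tilde\sigma$, and
$$\Pr(p_{\hat\sigma}\le\alpha\mid\tau\in\mathcal M)\le\Pr(p_{1-\delta}\le\alpha\mid\tau\in\mathcal M)+1/T.$$
Theorem 3 completes the proof. $\square$
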